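# A Repaired Mean Is Near-Optimal under Label Poisoning Attacks for Every Pairwise Model of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label poisoning, some workers in a distributed learning system hold corrupted labels but clean features. Peng, Li, Vlaski and Ling showed that the mean aggregator is then order-optimal in the worst case over all data of a given, sufficiently large heterogeneity. We determine how the optimal error depends on the actual layout of the features. Suppose the clean gradients obey any monotone convex constraint on their pairwise distances, and let $\omega(k)$ be the largest bias that $k$ workers can hide within that constraint. Against $B$ poisoned workers, the minimax learning error is $\Theta(\omega(2B)^2)$. Our main theorem gives a polynomial-time aggregator, which is not told $B$, with error $O(\omega((2+\varepsilon)B)^2/\varepsilon^2)$ for every such constraint and all $\varepsilon\in(0,1]$ at once. Under the planted clique conjecture, the slack cannot be removed. When clean gradients nearly agree within regions of the feature space, it follows that the mean is order-optimal exactly when $2B$ workers nearly monopolize enough of these regions. For randomly placed attackers we also obtain a sharp spectral rate, which under label skew vanishes as the number of workers grows.

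## 1 Introduction

In distributed learning, a server trains a model by aggregating gradients that workers compute on their local data. If a fraction $\delta$ of the workers is malicious and the data are heterogeneous, the server cannot tell an attacker from an unusual honest worker. The result is a learning error that further training does not remove.

Label poisoning is a weaker and more common threat. The attackers mislabel their samples but otherwise follow the protocol. Peng et al. (2024) proved that if poisoning moves a local gradient by at most $A$, then the mean has learning error $O(\delta^2A^2)$. They also proved a lower bound $\Omega(\delta^2\min\{A^2,\xi^2\})$ for heterogeneity $\xi$, and recommended the mean when $\xi$ is comparable to $A$.

That lower bound concerns the worst data set with a given $\xi$. A server faces one particular data set and can learn much about it, because *anything computed from features alone is reported truthfully, even by the attackers*. For instance, it can learn which workers hold similar samples. This raises two questions. For which feature layouts is the mean optimal? And can one efficient aggregator be optimal for all layouts? Our contributions are as follows.

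**C1)** We give a polynomial-time aggregator that is near-optimal for every pairwise constraint on the clean gradients and every number of attackers (Theorems 1 and 2). It applies to smooth nonconvex costs and dynamic attacks.

**C2)** We show that the slack in this guarantee is computationally necessary (Theorem 3), and we give a necessary and sufficient condition for the mean to be order-optimal (Corollary 1). Two systems with the same $\xi$, $A$ and $\delta$ can have optimal errors $\Theta(\delta^2A^2)$ and zero.

**C3)** For randomly placed attackers, we find the minimax error as a function of the spectrum of the heterogeneity (Theorem 4). With $K$ classes, $W$ workers and arbitrarily strong label skew, the error is $O(A^2K^2/W^2)$ for each fixed $\delta<1/2$.

## 2 Related Works

For Byzantine attacks and mean-square heterogeneity $\xi^2$, the optimal error is of order $\delta\xi^2$ (Karimireddy et al., 2022; Allouah et al., 2023). Peng et al. (2024, 2026) treat label poisoning with and without a server. These analyses describe heterogeneity by one number. Toso et al. (2026) derive it from a regression model with isotropic or shared covariates. Bao et al. (2024) exploit the low rank of label-skewed gradients, using clean server data, and their error retains a heterogeneity term.

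The role of sets of $2B$ workers is familiar. Liu et al. (2021) characterize approximate Byzantine tolerance by redundancy under the removal of $2B$ agents, and attain their bound by exhaustive search. Chen et al. (2018) create redundancy by assigning each sample to $2B+1$ workers. Our Theorem 2 is an optimal-recovery statement of the same kind (cf. Donoho, 1994). The main new point is that the optimum can be approached efficiently, using whatever overlap the data already have.

Vertex covers have been used to remove outliers in Lipschitz learning (Gottlieb et al., 2014; Kyng et al., 2015). Kyng et al. also show that optimal removal is NP-hard for quadratic graph energies. We relax over all admissible metrics and select a fractional cover by proportional fairness (Kelly, 1997). This takes the place of the half-integrality theorem of Nemhauser and Trotter (1975), which does not apply to convex constraints.

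Theorem 4 uses $\ell_1$ decoding (Candès and Tao, 2005) and localized complexities of ellipsoids (Mendelson, 2002). Chen et al. (2021) showed that random corruption locations permit robust regression with arbitrary covariates. They bound scalar prediction error, whereas we obtain matching, dimension-free bounds for an average of vectors.

## 3 Problem Formulation

There are $W$ workers. Worker $w$ has a clean distribution $\mathcal D_w$ over features $a$ and labels $b$, for example the uniform distribution on $J$ samples. The goal is to minimize
$$f(x)=\frac1W\sum_{w=1}^W f_w(x),\qquad f_w(x)=\mathbb E_{\mathcal D_w}\,\ell(x;a,b),\qquad x\in\mathbb R^D .$$
This is the attack-free cost. Remark 2 compares it with the cost of the regular workers alone.

**Definition 1 (Label poisoning attacks).** An unknown set $\mathcal P$ of $B=\delta W$ workers may replace any of their labels, differently at each iteration. They keep their features and follow the protocol. The other workers form the regular set $\mathcal R$. Except in Section 4.3, $\mathcal P$ is arbitrary.

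Each worker splits its data into one or more *groups*, using features only. Let $\mathcal I$ be the set of all groups. Group $i$ has an owner $o(i)$ and a clean average gradient $g_i(x)$. Its mass $p_i$ is its probability under $\mathcal D_{o(i)}$ divided by $W$, so that $\nabla f=\sum_ip_ig_i$. The server knows the masses, since they do not involve labels.

At iteration $t$, the server receives a gradient $y_i$ for each group and sets $x^{t+1}=x^t-\gamma\,\mathrm{Agg}(y)$. The mean aggregator is $\sum_ip_iy_i$.

**Definition 2 (Pairwise constraint).** A pairwise constraint is a nonempty closed convex set $\mathcal H\subseteq[0,\infty)^{\mathcal I\times\mathcal I}$ that is closed under decreasing entries. A family $(v_i)$ of vectors or scalars *obeys* $\mathcal H$ if $(\|v_i-v_j\|)_{i,j}\in\mathcal H$. We write $\mathcal M$ for the convex set of pseudometrics in $\mathcal H$.

Our aggregator uses $\mathcal H$, a disturbance bound $A$ and a noise bound $\tau$. It does not use $B$.

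**Algorithm 1 (Repaired mean).**

1. Find trust levels $c\in[0,1]^W$ and $\rho\in\mathcal M$ that maximize $\prod_wc_w$ subject to
$$\big(c_{o(i)}+c_{o(j)}-1\big)\big(\|y_i-y_j\|-2\tau\big)_+\le\rho_{ij}\qquad\text{for all }i,j. \tag{1}$$
2. Call group $j$ trusted if $c_{o(j)}\ge1/2$. Let $j(i)$ be a trusted group nearest to $i$ in $\rho$, with $j(i)=i$ if $i$ is trusted.
3. Let $\hat y_i$ be the projection of $y_{j(i)}$ onto the ball of radius $A+\tau$ around $y_i$. Output $\sum_ip_i\hat y_i$.

The constraints (1) are linear in $(c,\rho)$, so Step 1 is a convex program. When $\mathcal H$ is given by linear or convex quadratic inequalities, it is a second-order cone program of polynomial size. Inverse-polynomial accuracy in $c$ suffices (Appendix B). Without an attack, $c\equiv1$ and the output is the mean.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** The cost $f$ is bounded below by $f^*$ and has $L$-Lipschitz gradients.

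**Assumption 2 (Bounded disturbances and noise).** The messages at $x$ are $y_i=g_i(x)+e_i+n_i$, where $\|e_i\|\le A$, $\|n_i\|\le\tau$, and $e_i=0$ if $o(i)\in\mathcal R$.

**Assumption 3 (Pairwise heterogeneity).** For every $x$, the family $(g_i(x))$ obeys $\mathcal H$.

We take $\gamma=1/L$, write $F^0=f(x^0)-f^*$, and measure the learning error by
$$\mathrm{Err}_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2 .$$

### 4.1 Justification of Assumptions 2 and 3

If $\|\nabla\ell\|\le G$, then Assumption 2 holds with $A=2G$. Full gradients have $\tau=0$. Mini-batches of size $n$ per group have $\tau=O(G\sqrt{\log(|\mathcal I|T/\epsilon)/n})$ with probability $1-\epsilon$, by Hoeffding's inequality in Hilbert space (Pinelis, 1994).

With one group per worker, Assumption 3 includes the usual bounds on the diameter or the variance of the local gradients. It also includes graph smoothness, $\sum a_{ij}\|g_i-g_j\|^2\le1$ with $a_{ij}\ge0$, and Lipschitz continuity in any metric. For example, if the workers share a conditional label distribution, then $\|\nabla f_w-\nabla f_{w'}\|$ is at most $2G$ times the total variation distance between their feature distributions. Intersections of pairwise constraints are again pairwise constraints.

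**Example: the region model.** Partition the feature space into regions $z$, and let group $(w,z)$ contain the data of worker $w$ in region $z$. The masses $p_{wz}$ are arbitrary. Put $p_z=\sum_wp_{wz}$ and $\bar g_z=\sum_wp_{wz}g_{wz}/p_z$. The constraint is
$$\sum_{w,z}p_{wz}\|g_{wz}-\bar g_z\|^2=\sum_z\sum_{w,w'}\frac{p_{wz}p_{w'z}}{2p_z}\|g_{wz}-g_{w'z}\|^2\le\zeta^2. \tag{2}$$
Thus $\zeta$ measures only disagreement *within* regions.

Terms of the gradient that do not involve labels can be averaged directly, so the assumptions are needed only for the remaining term. In softmax regression this term is $-\mathbf e_b\otimes a$, where $\mathbf e_b$ is the one-hot label. If $\|a\|\le1$, then $A=\sqrt2$. Suppose the labels are drawn independently from a shared rule, and $\mathbb E[\mathbf e_b\otimes a\mid a]$ varies by at most $r$ within a region. A group of $WJp_i$ samples has variance at most $1/(WJp_i)$. Hence the left side of (2) has expectation at most $r^2+|\mathcal I|/(WJ)$, however differently the workers' features are distributed.

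### 4.2 Main Results

**Definition 3 (Exposure).** The exposure $\omega(k)$ is the maximum of $\sum_ip_i\psi_i$ over all $\psi\in[0,A]^{\mathcal I}$ that obey $\mathcal H$ and vanish outside the groups of at most $k$ workers.

Clearly $\omega(k)\le kA/W$, and $\omega(k)=A$ for $k\ge W$. Algorithm 1 never computes $\omega$.

**Theorem 1.** Suppose Assumptions 1–3 hold. For every $B\in\{0,\dots,W\}$ and every integer $k\ge2B$, Algorithm 1 satisfies
$$\mathrm{Err}_T\le\left(\min\left\{\frac{5(k+1)}{k+1-2B}\,\omega(k),\ 3\delta A\right\}+3\tau\right)^2+\frac{2LF^0}{T}.$$

*Proof.* See Appendix B.

Taking $k=\lfloor(2+\varepsilon)B\rfloor$ bounds the factor in front of $\omega(k)$ by $5+10/\varepsilon$. In particular, with full gradients the non-vanishing error is at most $225\,\omega(3B)^2$, and it is zero whenever $\omega(2B)=0$. The next theorem shows that exposure is the right quantity.

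**Theorem 2.** Fix any features, groups, constraint $\mathcal H$ and number $B$, and let $\tau=0$. Take the worst case over losses, labels and attacks satisfying Assumptions 1–3.

(a) Every algorithm has $\mathbb E\,\mathrm{Err}_T\ge\omega(2B)^2/4$, even if it knows $B$, sees all features and poisoned labels, and has unlimited time.

(b) An exhaustive-search aggregator has $\mathrm{Err}_T\le25\,\omega(2B)^2+2LF^0/T$.

(c) The non-vanishing error of the mean is exactly $\delta^2A^2$.

*Proof.* See Appendix C.

Against $B$ attackers, Algorithm 1 is therefore within a factor $O(\varepsilon^{-2})$ of what any algorithm can guarantee against $\lceil(1+\varepsilon/2)B\rceil$ attackers.

Some slack is unavoidable. We use the planted clique conjecture in the following form: no polynomial-time algorithm distinguishes, with constant advantage, $G(n,1/2)$ from $G(n,1/2)$ with a planted clique of size $\lceil n^{1/3}\rceil$.

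**Theorem 3.** Under this conjecture, there is no constant $C$ and polynomial-time aggregator whose output is always within $C\omega(2B)$ of $\sum_ip_ig_i$. This holds even if $D=1$, $\tau=0$, $B$ is known, and $\mathcal H$ is given by a list of linear inequalities.

*Proof.* See Appendix D.

By Theorem 2, the mean is order-optimal if and only if $\omega(2B)=\Omega(\delta A)$. In the region model this has a concrete meaning. Let $q_z(S)=\sum_{w\in S}p_{wz}/p_z$ be the share of region $z$ held by a set $S$ of workers. Define the *monopolized mass*
$$\mu_k(t)=\max_{|S|\le k}\ \sum_{z:\ q_z(S)\ge1-t}p_z .$$

**Corollary 1.** In the region model, for $0<t\le1/2$,
$$\tfrac12\min\Big\{A\mu_k(t),\ \zeta\sqrt{\mu_k(t)/t}\Big\}\le\omega(k)\le A\mu_k(t)+\zeta\sqrt{k/(Wt)} .$$
If $\zeta=0$, then $\omega(k)=A\mu_k(0)$. For $B\ge1$, put $\theta=\zeta^2/(\delta A^2)$. If $\theta=\Omega(1)$, the mean is order-optimal. If $\theta=o(1)$, it is order-optimal if and only if $\mu_{2B}(C\theta)=\Omega(\delta)$ for some constant $C$.

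*Proof.* See Appendix C.

For example, let $K$ classes occupy separate regions. Let each worker hold one class, with $W/K$ workers per class and $\zeta=0$. Then $\omega(k)=\frac AK\lfloor kK/W\rfloor$ for $k\le W$. If $W/K\le2B$, the mean is order-optimal. The one-class-per-worker experiments of Peng et al. (2024) have $W=K=10$ and correspond to this case. If $W/K>2B$, Algorithm 1 has no non-vanishing error, although $\xi$ is unchanged.

**Remark 1 (Unknown $\zeta$).** Suppose that $B<W/4$ is known and $\zeta$ is not. Replace Step 1 by minimizing the pairwise form in (2), evaluated at a pseudometric $\rho$, subject to (1) and $\sum_w(1-c_w)\le B$. The minimum is at most $\zeta^2$, and at most $3B$ workers have $c_w<2/3$. Lemma 4 with $\eta=1/6$ then bounds the aggregation error by $13\,\omega(4B)+3\tau$.

### 4.3 Randomly Placed Attackers

Monopolies matter because the adversary can choose to corrupt their holders. We now let $\mathcal P$ be a uniformly random $B$-subset, independent of the clean data. Its members may still collude and adapt. Each worker has one group, and we allow linear relations among the gradients that need not be pairwise.

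Fix an orthonormal basis $\varphi_0=\mathbf 1/\sqrt W,\varphi_1,\dots,\varphi_{W-1}$ of $\mathbb R^W$ and budgets $\infty=s_0\ge s_1\ge\dots\ge s_{W-1}\ge0$. Let
$$\mathcal C=\Big\{v\in(\mathbb R^D)^W:\ \sum_k\frac{\|\sum_w\varphi_k(w)v_w\|^2}{s_k}\le W\Big\}.$$
An infinite budget leaves its coefficient free, and a zero budget forces it to vanish. The usual variance bound is the case $s_1=\dots=s_{W-1}=\xi^2$.

**Assumption 4 (Spectral heterogeneity).** For every $x$, $(\nabla f_w(x))_w\in\mathcal C$.

**Algorithm 2.** Choose $\hat e$ to minimize $\sum_w\|\hat e_w\|$, subject to $\max_w\|\hat e_w\|\le A$ and to $y-\hat e$ lying within Frobenius distance $\tau\sqrt W$ of $\mathcal C$. Output $\frac1W\sum_w(y_w-\hat e_w)$.

Put $d(\nu)=\sum_{k\ge1}\min\{s_k/\nu,1\}$. Let $\nu>0$ be the unique solution of $W\nu=A^2\max\{1,\delta d(\nu)\}$, and set
$$\mathcal E=\frac\delta W\sum_{k\ge1}\min\{s_k,\nu\}.$$

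**Theorem 4.** Let $1\le B<W/2$ and $s_1\ge A^2/W$, and let $\mathcal P$ be random. Under Assumptions 1, 2 and 4, for every basis, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Err}_T\le\frac{C(\mathcal E+\tau^2)}{(1-2\delta)^4}+\frac{2LF^0}T,$$
where $C$ is an absolute constant. Conversely, for every sequence of budgets there is a basis for which every algorithm has worst-case $\mathbb E\,\mathrm{Err}_T\ge3\mathcal E/16$. Moreover, for every integer $K\ge1$,
$$\mathcal E\le\frac{4A^2(\delta K+\delta^2K^2)}{W^2}+\frac{2\delta}W\sum_{k\ge K}s_k. \tag{3}$$

*Proof.* See Appendix E.

The condition on $s_1$ can always be met by raising $s_1$.

**Example: label skew.** Let $\mathcal D_w=\sum_{k=1}^K\pi_{wk}Q_k$, where the class distributions $Q_k$ have affinely independent mean features. Then $\pi_w$, and hence $\nabla f_w(x)$, is an affine function of the worker's mean feature $\bar a_w$. So each coordinate of $(\nabla f_w(x))_w$ lies in the span of $\mathbf 1$ and the coordinates of $(\bar a_w)_w$.

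This space has dimension at most $K$, and the server learns it from one label-free message per worker. Give it infinite budgets and give its complement zero budgets. By (3), the error is $O(A^2K^2/W^2)$ for each fixed $\delta<1/2$, whatever the class proportions. If the gradients are only within root-mean-square distance $\zeta$ of the chosen $K$-dimensional space, the bound (3) increases by $2\delta\zeta^2$.

Table 1 summarizes the rates.

| What the server knows | Placement | Optimal learning error |
|---|---|---|
| Diameter $\xi$ (the rate of Peng et al., 2024) | arbitrary | $\delta^2\min\{A^2,\xi^2\}$ |
| Any pairwise constraint | arbitrary | $\omega(2B)^2$ |
| Regions with $\zeta=0$ | arbitrary | $A^2\mu_{2B}(0)^2$ |
| Regions with $\mu_{3B}(1/2)=0$ | arbitrary | $\min\{\delta^2A^2,\delta\zeta^2\}$ |
| Subspace of dimension $K\ge2$ (worst case) | random | $A^2(\delta K+\delta^2K^2)/W^2$ |

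*Table 1: Orders of the optimal non-vanishing error for $1/W\le\delta\le1/4$. The worst-case error of the mean is $\delta^2A^2$ in every row.*

**Remark 2 (The objective).** Peng et al. (2024) average the cost over $\mathcal R$ only. Under that convention, an attacker who changes nothing still shifts the objective undetectably. We use the attack-free cost so that only the damage from wrong labels is counted. The first row of Table 1 shows that their rate survives this change.

Under random placement the two objectives are close. With $u=\mathbf 1_{\mathcal P}-\delta\mathbf 1$, their gradients differ by $\sum_wu_w\nabla f_w/(W-B)$. For all $x$, the squared norm of this difference is at most $\frac4W\sum_{k\ge1}s_k\langle u,\varphi_k\rangle^2$, whose expectation is at most $\frac{4\delta}W\sum_{k\ge1}s_k$. Under exact label skew with heterogeneity $\xi$, the nonzero budgets can be lowered to $\xi^2$, giving $4\delta K\xi^2/W$. So the error vanishes for their objective too.

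## 5 Conclusions

The cost of label poisoning is the bias that $2B$ workers can hide from all the others. One convex program nearly attains this limit for every pairwise model of heterogeneity, without knowing $B$. The mean is optimal when workers monopolize parts of the feature space or honestly disagree within them. Large gradient heterogeneity alone does not make it optimal.

The results are theoretical. They require a valid constraint and disturbance bound, and Algorithm 1 needs one gradient per group. The lower bound in Theorem 4 is worst-case over bases, and the optimal error for each individual basis remains open.

## Appendix A. Two Basic Lemmas

**Lemma 1.** If $\|\mathrm{Agg}(y)-\nabla f(x^t)\|\le\Delta$ at every iteration, then $\mathrm{Err}_T\le\Delta^2+2LF^0/T$.

*Proof.* For any vector $v$, smoothness gives
$$f(x-v/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|v-\nabla f(x)\|^2}{2L}.$$
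Sum over the iterations. ∎

The lower bounds use $D=1$ and the loss $\ell(x;a,b)=\frac L2x^2-Abx$. All samples in group $i$ have the same label $b_i\in[0,1]$. Then $g_i(x)=Lx-Ab_i$ and $\nabla f(x)=Lx-A\bar b$, where $\bar b=\sum_ip_ib_i$. Assumptions 1 and 2 hold with $\tau=0$. Assumptions 3 and 4 ignore a common shift, so they depend only on $Ab$.

**Lemma 2.** Suppose two possibly random scenarios, with clean labels $b$ and $b'$, can be coupled so that the poisoned data coincide. Then every algorithm has $\mathbb E\,\mathrm{Err}_T\ge\frac14A^2\,\mathbb E(\bar b-\bar b')^2$ in one of them.

*Proof.* Give the algorithm the same random seed in both scenarios, so that the iterates coincide. For every $x$,
$$(Lx-A\bar b)^2+(Lx-A\bar b')^2\ge\tfrac12A^2(\bar b-\bar b')^2 .$$
Average over the iterations and take expectations. ∎

## Appendix B. Proof of Theorem 1

Fix an iteration and put $\rho^0_{ij}=\|g_i-g_j\|$. By Assumption 3, $\rho^0\in\mathcal M$.

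The pair $(\mathbf 1_{\mathcal R},\rho^0)$ satisfies (1). Indeed, if both owners are regular, then $\|y_i-y_j\|\le\rho^0_{ij}+2\tau$. Otherwise the first factor in (1) is nonpositive.

Truncating $\rho$ at $\max_{i,j}\|y_i-y_j\|$ preserves feasibility, so a maximizer exists by compactness. Since $c\equiv1/2$, $\rho=0$ is feasible, the maximizer has $\prod_wc_w\ge2^{-W}$. Hence every $c_w$ is positive and some group is trusted.

The first lemma bounds the total distrust that the attackers can cast on regular workers.

**Lemma 3.** The maximizer satisfies $\sum_{w\in\mathcal R}(1/c_w-1)\le B$.

*Proof.* The feasible set is convex. So the derivative of $\sum_w\log c_w$ at the maximizer, in the direction of $(\mathbf 1_{\mathcal R},\rho^0)$, is nonpositive. This derivative equals
$$\sum_w\frac{\mathbf 1_{\mathcal R}(w)-c_w}{c_w}=\sum_{w\in\mathcal R}\Big(\frac1{c_w}-1\Big)-B.\qquad∎$$

The second lemma bounds the repair error by a scalar family that is admissible in Definition 3.

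**Lemma 4.** Let $c\in[0,1]^W$ and $\rho\in\mathcal M$ satisfy (1), and let $0<\eta\le1/2$. Let $S\supseteq\mathcal P$ be a proper subset of the workers such that $c_w\ge\frac12+\eta$ for all $w\notin S$. Then Steps 2 and 3 give
$$\sum_ip_i\|\hat y_i-g_i\|\le(1+2/\eta)\,\omega(|S|)+3\tau .$$

*Proof.* Call a group an *anchor* if its owner is outside $S$. Anchors exist and are trusted, and their owners are regular. Put $\Lambda=1+2/\eta$ and
$$\bar\rho=\frac{\rho^0+(2/\eta)\rho}{\Lambda}.$$
By convexity, $\bar\rho\in\mathcal M$.

Fix a group $i$ and an anchor $l$, and let $j=j(i)$. Since $j$ is a nearest trusted group, $\rho_{ij}\le\rho_{il}$, and so $\rho_{jl}\le2\rho_{il}$. Also $c_{o(j)}+c_{o(l)}-1\ge\eta$. Hence (1) gives $\|y_j-y_l\|\le2\tau+2\rho_{il}/\eta$, and
$$\|y_j-g_i\|\le\|y_j-y_l\|+\|y_l-g_l\|+\|g_l-g_i\|\le3\tau+\Lambda\bar\rho_{il}.$$

The ball in Step 3 contains $g_i$. Projection onto it cannot increase the distance to $g_i$, and its diameter is $2A+2\tau$. Since $\Lambda\ge2$ and the anchor $l$ was arbitrary,
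$$\|\hat y_i-g_i\|\le3\tau+\Lambda\psi_i,\qquad\psi_i:=\min\Big\{A,\ \min_{l\text{ anchor}}\bar\rho_{il}\Big\}.$$

The family $\psi$ takes values in $[0,A]$ and vanishes on the anchors. It satisfies $|\psi_i-\psi_{i'}|\le\bar\rho_{ii'}$, so it obeys $\mathcal H$. Therefore $\sum_ip_i\psi_i\le\omega(|S|)$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to bound $\sum_ip_i\|\hat y_i-g_i\|$. If $k\ge W$, this sum is at most $2A+2\tau=2\omega(k)+2\tau$.

Let $2B\le k<W$. Let $S$ consist of $\mathcal P$ and the $k-B$ regular workers of lowest trust. For $w\notin S$, at least $k-B+1$ regular workers have trust at most $c_w$. All terms in Lemma 3 are nonnegative, so $(k-B+1)(1/c_w-1)\le B$. Equivalently,
$$c_w\ge1-\frac B{k+1}=\frac12+\eta,\qquad\eta=\frac{k+1-2B}{2(k+1)}.$$
Lemma 4 applies, and $1+2/\eta\le5(k+1)/(k+1-2B)$.

For the other term in the minimum, note that a regular worker with $c_w<1/2$ contributes more than $1$ in Lemma 3. So there are at most $B$ such workers, and their groups have error at most $A+2\tau$. Groups of poisoned workers have error at most $2A+2\tau$, and all other groups have error at most $\tau$. Each worker has mass $1/W$, so the sum is at most $3\delta A+2\tau$. ∎

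**Numerical accuracy.** The function $\sum_w\log c_w$ is $1$-strongly concave on $(0,1]^W$. A feasible point with objective gap at most $1/(200W^2)$ therefore has each $c_w$ within $1/(10W)$ of its optimal value. Since $\eta\ge1/(2W)$, Lemma 4 then applies with $4\eta/5$ in place of $\eta$. This changes the constant $5$ to $6$.

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (a) Let $\psi$ attain $\omega(2B)$. Split the workers on whose groups it is supported into sets $S_1$ and $S_2$, each of size at most $B$. Consider two scenarios.

- The clean labels are $0$, and the workers in $S_1$ change theirs to $\psi_i/A$.
- The clean labels are $\psi_i/A$, and the workers in $S_2$ change theirs to $0$.

Pad the poisoned sets with idle attackers if necessary. Both scenarios satisfy Assumption 3, and their poisoned data coincide. Since $A|\bar b-\bar b'|=\omega(2B)$, Lemma 2 gives the claim.

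(b) If $2B\ge W$, the mean has aggregation error at most $A=\omega(2B)$. Otherwise, replace Step 1 by maximizing $\sum_wc_w$ over $c\in\{0,1\}^W$ and $\rho\in\mathcal M$ subject to (1). Since $\mathbf 1_{\mathcal R}$ is feasible, at most $B$ workers receive $c_w=0$. Apply Lemma 4 with $\eta=1/2$ and $S=\mathcal P\cup\{w:c_w=0\}$, and then Lemma 1.

(c) The aggregation error of the mean is at most $\delta A$. If the clean labels are $0$ and the attackers use label $1$, then $\nabla f(x^t)=\delta A$ for all $t\ge1$. ∎

*Proof of Corollary 1.* Let $\psi$ be supported on the groups of a set $S$, and write $q_z=q_z(S)$. Let $\Delta_z$ be the weighted average of $\psi$ over the groups of $S$ in region $z$. The variance of $\psi$ within region $z$ is at least $q_z(1-q_z)\Delta_z^2$, with equality when $\psi$ is constant on those groups. Hence
$$\omega(k)=\max\Big\{\sum_zp_zq_z\Delta_z:\ |S|\le k,\ \ 0\le\Delta_z\le A,\ \ \sum_zp_zq_z(1-q_z)\Delta_z^2\le\zeta^2\Big\}.$$
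This settles the case $\zeta=0$.

For the upper bound, regions with $q_z\ge1-t$ contribute at most $A\mu_k(t)$. Over the other regions, $\sum p_zq_z\Delta_z^2\le\zeta^2/t$ and $\sum p_zq_z\le k/W$. The Cauchy–Schwarz inequality completes the bound.

For the lower bound, assume $\mu=\mu_k(t)>0$ and take $S$ attaining it. Set $\Delta_z=\min\{A,\zeta/\sqrt{t\mu}\}$ where $q_z\ge1-t$, and $\Delta_z=0$ elsewhere.

Taking any $B$ workers and $\Delta_z\equiv\min\{A,\zeta/\sqrt\delta\}$ gives $\omega(2B)\ge\delta A\min\{1,\sqrt\theta\}$. This covers $\theta=\Omega(1)$. For $0<\theta=o(1)$, put $t=C\theta$ and $m=\mu_{2B}(t)/\delta$. The two bounds become
$$\tfrac12\min\{m,\sqrt{m/C}\}\le\frac{\omega(2B)}{\delta A}\le m+\sqrt{2/C}.$$
The left inequality proves sufficiency. The right one, with $C$ a large enough constant, proves necessity. ∎

## Appendix D. Proof of Theorem 3

Suppose such an aggregator exists, with $C\ge1$. Put $A=1$, $r=\lceil10C\rceil$ and $m=\lceil n^{1/3}\rceil$. Let $G_0$ and $G_1$ be independent copies of $G(n,1/2)$ on disjoint vertex sets. Plant an independent set $I$ of size $m$ in $G_\sigma$, where $\sigma\in\{0,1\}$. We show that the aggregator reveals $\sigma$.

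**The input.** The workers are the $2n$ vertices and one extra worker $\star$. Thus $W=2n+1$, and we set $B=n-m+1$. Worker $\star$ has one group. Each vertex $v$ has a small group, also called $v$, of mass $1/(2nrW)$, and a large group with the rest of its mass.

The constraint $\mathcal H$ requires distance zero between large groups. It also requires $\sum_{v\in Q}\rho_{\star v}\le1$ for every $r$-clique $Q$ of $G_0$ or $G_1$. These are polynomially many linear inequalities. The messages are $1$ on the small groups of $G_1$ and $0$ elsewhere. This input is built from the two graphs alone.

**A valid explanation.** Let the clean value be $0$ on large groups, $\sigma$ on the small groups of $I$, and $1-\sigma$ on $\star$ and all other small groups. A clique meets $I$ at most once, so these values obey $\mathcal H$. They differ from the messages only at $\star$ and the vertices of $G_\sigma$ outside $I$, which make up $B$ workers. Their weighted sum is within $1/(rW)$ of $(1-\sigma)/W$.

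**The exposure.** Let $\psi$ be admissible for $\omega(2B)$. It vanishes on the groups of at least $W-2B=2m-1$ workers, and hence on all large groups. If $\psi_\star>0$, these workers are all vertices. At least $(m-1)/2$ of them then lie outside $I$ and in the same graph.

With probability $1-o(1)$, neither graph has an independent set of size $h=\lceil3\log_2n\rceil$ outside $I$, by a union bound. The Ramsey number $R(r,h)$ is at most $(r+h)^r$, which is less than $(m-1)/2$ for large $n$. So $\psi$ vanishes on some $r$-clique, and this forces $\psi_\star\le1/r$. The small groups have total mass $1/(rW)$, so $\omega(2B)\le2/(rW)$.

The output is therefore within $(2C+1)/(rW)\le0.3/W$ of $(1-\sigma)/W$. Comparing it with $1/(2W)$ recovers $\sigma$ with probability $1-o(1)$.

**The reduction.** Given a planted clique challenge, use its complement as $G_\sigma$ for a uniformly random $\sigma$, and sample the other graph afresh. Answer "planted" if $\sigma$ is recovered. This happens with probability $1-o(1)$ in the planted case and exactly $1/2$ otherwise, contradicting the conjecture. ∎

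## Appendix E. Proof of Theorem 4

Write $d=d(\nu)$ and $\kappa=\max\{1,\delta d\}=W\nu/A^2$. Then
$$\mathcal E=\frac{\delta d\,\nu}W=\frac{A^2\kappa\,\delta d}{W^2}.$$
We have $d\ge1$. Otherwise $\kappa=1$ and $\nu=A^2/W\le s_1$, which would itself give $d\ge1$.

To prove (3), put $s=\sum_{k\ge K}s_k$, so that $\nu d\le K\nu+s$. If $s\ge K\nu$, then $\mathcal E\le2\delta s/W$. Otherwise $d\le2K$, and $\mathcal E\le A^2\max\{2\delta K,4\delta^2K^2\}/W^2$.

### E.1 A Moment Bound

View families of $W$ vectors as $W\times D$ matrices. Let
$$M=\sum_{k\ge0}\min\{s_k/\nu,1\}\,\varphi_k\varphi_k^\top .$$
Then $0\preceq M\preceq I$ and $\operatorname{tr}M=d+1\le2d$. Define
$$u=\mathbf 1_{\mathcal P}-\delta\mathbf 1,\qquad\Phi(v)=\sum_wu_w\|v_w\|,\qquad Z=\sup_{\|\Theta\|_F\le1}\Phi(M^{1/2}\Theta).$$
Since $\|u\|\le\sqrt B$, the function $\Phi$ is $\sqrt B$-Lipschitz in the Frobenius norm, and $0\le Z\le\sqrt B$.

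**Lemma 5.** $\mathbb EZ^2\le C\delta d$ and $\mathbb EZ^4\le C\kappa\delta d$ for an absolute constant $C$.

*Proof.* For $\alpha\in\mathbb R^W$, let $Z_1(\alpha)=\sup_{\|\theta\|\le1}\sum_w\alpha_w|(M^{1/2}\theta)_w|$. This function is nonnegative, convex and positively homogeneous. For a standard Gaussian vector $g\in\mathbb R^D$,
$$\Phi(M^{1/2}\Theta)=\sqrt{\pi/2}\ \mathbb E_g\sum_wu_w|(M^{1/2}\Theta g)_w|\le\sqrt{\pi/2}\ Z_1(u)\,\|\Theta\|_F .$$
Thus $Z\le\sqrt{\pi/2}\,Z_1(u)$.

Next we pass to independent indicators. Order the workers uniformly at random and let $\mathcal P$ be the first $B$. Draw $N\sim\mathrm{Bin}(W,\delta)$ independently, and let $\epsilon$ indicate the first $N$ workers. Its entries are independent Bernoulli$(\delta)$ variables. Let $\epsilon'$ be an independent copy and put $\alpha=\epsilon-\epsilon'$.

Set $m=\mathbb E(N-B)_+=\mathbb E(B-N)_+\le\frac12\sqrt{B(1-\delta)}$. Then $\mathbb E[\epsilon_w\mid\mathcal P]$ equals $1-m/B$ on $\mathcal P$ and $m/(W-B)$ elsewhere. So
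$$\mathbb E[\alpha\mid\mathcal P]=\Big(1-\frac m{B(1-\delta)}\Big)u .$$
The scalar factor exceeds $1/4$, because $B(1-\delta)\ge1/2$. By Jensen's inequality, $\mathbb EZ_1(u)^q\le4^q\,\mathbb EZ_1(\alpha)^q$ for $q=2,4$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) implies that, for independent uniform signs $\sigma_w$, a bounded set $V\subset\mathbb R^W$ and $q\ge1$,
$$\mathbb E\sup_{v\in V}\Big|\sum_w\sigma_w|v_w|\Big|^q\le2^q\,\mathbb E\sup_{v\in V}\Big|\sum_w\sigma_wv_w\Big|^q .$$
The entries of $\alpha$ are independent and symmetric. Conditioning on their absolute values, we obtain
$$\mathbb EZ_1(\alpha)^q\le2^q\,\mathbb E(\alpha^\top M\alpha)^{q/2}.$$

Finally, $\mathbb E\alpha_w^2=\mathbb E\alpha_w^4\le2\delta$, $M_{ww}\le1$ and $\|M\|_F\le\operatorname{tr}M$. Expanding gives
$$\mathbb E\,\alpha^\top M\alpha\le2\delta\operatorname{tr}M,\qquad\mathbb E(\alpha^\top M\alpha)^2\le2\delta\operatorname{tr}M+12(\delta\operatorname{tr}M)^2.\qquad∎$$

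### E.2 The Upper Bound

Fix an iteration. The true disturbance $e$ is feasible in Algorithm 2. Put $h=e-\hat e$ and $H=\sum_w\|h_w\|$. The aggregation error is at most $H/W+\tau$. Also $\|h_w\|\le2A$, so $\|h\|_F^2\le2AH$.

Minimality of $\hat e$ gives
$$\sum_{w\in\mathcal R}\|h_w\|\le\sum_{w\in\mathcal P}\big(\|e_w\|-\|\hat e_w\|\big)\le\sum_{w\in\mathcal P}\|h_w\|=\delta H+\Phi(h).$$
With $\eta=1-2\delta$, it follows that $\eta H\le2\Phi(h)$.

Both $y-e$ and $y-\hat e$ lie within $\tau\sqrt W$ of the symmetric convex set $\mathcal C$. So $h=v+r$ with $v\in2\mathcal C$ and $\|r\|_F\le2\tau\sqrt W$. Since $\max\{\nu/s_k,1\}\le\nu/s_k+1$, we can write $v=M^{1/2}\Theta$ with $\|\Theta\|_F^2\le4W\nu+\|v\|_F^2$. Therefore
$$\Phi(h)\le Z\big(2\sqrt{W\nu}+\|v\|_F\big)+\sqrt B\,\|r\|_F\le2Z\sqrt{W\nu}+Z\sqrt{2AH}+4\tau\sqrt{BW}.$$

Using $2Z\sqrt{2AH}\le\eta H/2+4AZ^2/\eta$, we obtain
$$\frac HW\le\frac{8Z}\eta\sqrt{\frac\nu W}+\frac{8AZ^2}{\eta^2W}+\frac{16\tau\sqrt\delta}\eta .$$
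The right side depends only on $\mathcal P$, so it holds at all iterations and for all attacks. By Lemma 5, both $\nu\,\mathbb EZ^2/W$ and $A^2\,\mathbb EZ^4/W^2$ are $O(\mathcal E)$. Lemma 1 completes the proof.

### E.3 The Lower Bound

Put $t_w=\min\{s_w/\nu,1\}$ for $w<W$, $t_W=0$, and $\Sigma=\nu\operatorname{diag}(t)$. Let $\varphi_1,\dots,\varphi_{W-1}$ diagonalize the quadratic form $\Sigma$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{W-1}$. By Cauchy interlacing, $\lambda_k\le s_k$. The vectors $\Sigma^{1/2}\varphi_k$ for $k\ge1$ are orthogonal, with squared norms $\lambda_k$. Bessel's inequality then shows that $\Sigma^{1/2}\theta\in\mathcal C$ whenever $\|\theta\|^2\le W$.

For a set $S$ of $B$ workers, let $X=\sum_{w\in S}t_w$. If $X=0$, let $b^S=0$ and $\beta=0$. Otherwise let
$$b^S_w=\beta\,t_w\mathbf 1_S(w),\qquad\beta=\min\Big\{\sqrt{\kappa/X},\ 1/\max_{w\in S}t_w\Big\}.$$
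Then $b^S\in[0,1]^W$. Also $Ab^S=\Sigma^{1/2}\theta$ with $\|\theta\|^2=A^2\beta^2X/\nu\le W$, so $Ab^S\in\mathcal C$.

Consider two scenarios.

- The clean labels are $0$, and the attackers change them to $b^{\mathcal P}$.
- The clean labels are $b^S$ for a uniformly random $S$ independent of $\mathcal P$, and the attackers do nothing.

Couple the set $\mathcal P$ of the first scenario with the set $S$ of the second. The poisoned data then coincide. By Lemma 2, the expected error is at least $A^2\,\mathbb E(\beta X)^2/(4W^2)$ in one scenario, and hence for some fixed clean labels.

When $X>0$, we have $X/\max_{w\in S}t_w\ge\max\{1,X\}$. So in all cases
$$(\beta X)^2\ge\min\{\kappa X,\ \max\{X,X^2\}\},\qquad\mathbb EX=\delta d .$$
If $\kappa=1$, this gives $\mathbb E(\beta X)^2\ge\delta d$. If $\kappa=\delta d$, the inequality $\min\{\kappa X,X^2\}\ge\kappa X-\kappa^2/4$ gives $\mathbb E(\beta X)^2\ge\frac34\kappa\delta d$. In both cases the error is at least $3\mathcal E/16$. ∎
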